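# The Worst-Case Extrapolation Horizon of Ridge Regression with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to choose the number of Random Fourier Features (RFF) is to run a small pilot and extrapolate its error. We determine how far this can be done for the test error of ridge regression, in the worst case over shift-invariant kernels. We consider rules that see the pilot features at the data points, but not the kernel or the sampled frequencies. Suppose there are $n$ training points with bounded labels, the ridge parameter is $\lambda\le n/3$, and the pilot has $s\le\min(n/8,n/\lambda)$ features. Suppose also that the expected test error is bounded between $s/2$ and $2s$ features. Then, up to logarithmic factors and an additive logarithmic term, the error can be forecast $s\sqrt{\lambda s/n}$ features ahead and no further. The impossibility result uses two families of kernels with nearly indistinguishable pilots. In one family the error disappears just past this horizon, and in the other it persists for order $n/\lambda$ features. The matching guarantee is a Bernstein-type inequality for learning curves that holds for every shift-invariant kernel.

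## 1 INTRODUCTION

Random Fourier Features (Rahimi and Recht, 2007) replace a kernel by an average of $s$ random rank-one terms. Cost and accuracy both depend on $s$, and a priori bounds say little about the right value for a given problem.

Yao, Erichson and Lopes (2023) proposed a data-driven solution. They bootstrap the error of a pilot with $s$ features, and multiply it by $\sqrt{s/s_1}$ to predict the error at a larger size $s_1$. Their theorem concerns the entrywise error of the kernel matrix, without extrapolation. For ridge regression, they support the method with experiments. This leaves open whether their rule, or a better one using the same information, has a comparable guarantee for regression.

We show that such a guarantee can only cover a short range, and we find its length. The relevant quantities are
$$m=\frac n\lambda,\qquad \ell=\log m,\qquad H=s\sqrt{\frac sm}.$$
When $s\ll m$, the number $H$ is a small fraction of the pilot size.

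**Contributions.** Throughout, labels lie in $[-1,1]$ and $m\ge3$.

1. For $\ell^2\lesssim s\lesssim m/\ell^2$ and $s\le n/8$, we construct problems where the pilot feature matrix does not reveal whether $s+\mathcal O(H\ell+\ell^2)$ features suffice or order $m$ are needed (Theorem 1).
2. For every kernel and $s\le m$, we show that adding $h\ll H/\ell^{3/2}$ features barely changes the test predictions, relative to the largest expected test error between $s/2$ and $2s$ features (Theorem 2).
3. When that expected error is bounded and $s\le\min(m,n/8)$, these results identify the extrapolation horizon up to logarithms (Corollary 1). In the worst case, the forecast "nothing will change" is essentially the best possible.

### 1.1 Preliminaries on RFF and ridge regression

**Random features.** A *kernel* will mean a continuous, shift-invariant, positive definite function $k$ on $\mathbb R^d\times\mathbb R^d$ with $k(0,0)=1$. Its random features are
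$$Z_i(x)=\sqrt2\cos(\langle x,W_i\rangle+U_i),\qquad i=1,2,\dots$$
Here the $W_i$ follow the spectral measure of $k$, the $U_i$ are uniform on $[0,2\pi]$, and all are independent.

**Ridge regression.** Fix training data $(x_l,y_l)_{l\le n}$ and test data $(x'_l,y'_l)_{l\le t}$. With $\mathsf K$ denoting the kernel matrix, the exact fit is $f_k=\sum_l c_lk(x_l,\cdot)$, where $(\mathsf K+\lambda \mathsf I)c=\mathsf y$. Replacing $k(x,x')$ by $\frac1j\sum_{i\le j}Z_i(x)Z_i(x')$ gives the fit $f_j=\sum_{i\le j}\beta_iZ_i$, where $\beta$ minimizes
$$\frac1n\sum_{l\le n}\Big(y_l-\sum_{i\le j}\beta_iZ_i(x_l)\Big)^2+\frac jm\|\beta\|^2.\tag{1.1}$$
Let $\psi(k)$ and $\psi_j$ be the mean-squared test errors of $f_k$ and $f_j$. Yao et al. estimate quantiles of the excess error $\psi_j-\psi(k)$.

### 1.2 Formalizing the extrapolation problem

**Rules.** The *pilot* is the matrix of values of $Z_1,\dots,Z_s$ at the training and test points. A *rule* is any possibly randomized function of the pilot, the data and $\lambda$, with no limit on computation. It has no other access to $k$ or to the frequencies $W_i$. The extrapolated bootstrap is a rule, since for regression it evaluates the features only at the data points.

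**The horizon.** Test errors can be large even when labels are bounded, so accuracy needs a scale. We use
$$M_s=\max_{s/2\le j\le 2s}\mathbf E\,\psi_j .$$
The *horizon* $h^*(s,n,\lambda)$ is the largest $h\in\{0,\dots,s\}$ for which some rule $\hat\psi$ satisfies
$$\mathbf P\big(|\hat\psi-\psi_{s+h}|\le 1/4\big)\ge 3/4$$
on every problem with $n$ training points and $M_s\le3$.

### 1.3 Related work

A priori bounds on the number of features are given by Avron et al. (2017b) and Rudi and Rosasco (2017). Narahara et al. (2026) study bootstrap error estimation and size selection for sketched ridge regression. The high-dimensional limit theorems behind the entrywise guarantee of Yao et al. have recently been sharpened (Lopes and Masini, 2026; Chernozhukov et al., 2026), but they concern maxima of sums.

Learning curves can be described under structural assumptions, such as concentration of the features (Defilippis et al., 2024) or asymptotic freeness (Patil and LeJeune, 2024). The latter paper also estimates the risk of exact ridge regression from small sketches. The abrupt transition in our example is an interpolation threshold, familiar from double descent (Mei and Montanari, 2022). Our contribution is to hide its outcome from the pilot, and to prove that no transition can be much sharper.

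The closest earlier work we know concerns prediction beyond a sample. Kong and Valiant (2018) estimate the error of the best linear predictor from a sample too small to learn it. They also show that, without assumptions on the covariance, a sample proportional to the dimension is needed. Their target is the limit of the learning curve. Orlitsky et al. (2016) find the horizon for counting unseen species, which is of order $s\log s$. In contrast, our horizon is typically much smaller than $s$.

Theorem 2 borrows from the polynomial method. We use the weighting idea of Paturi (1992), harmonic analysis on slices of the cube (see Filmus and Mossel, 2019), and preconditioning in the spirit of Avron et al. (2017a).

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. We write $\mathrm i=\sqrt{-1}$ and $(x)_d=x(x-1)\cdots(x-d+1)$. Unmarked norms are Euclidean or operator norms.

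## 2 CONSTRUCTION

The example rests on a weak signal hidden among $N$ decoy inputs with label zero, where $N$ slightly exceeds $s$. With fewer than $N$ features, the regression cannot fit the signal without making large errors at the decoys. With slightly more than $N$ features, it can.

Whether this helps at the test point depends on a linear relation between the test feature and the training features. The relation has $N$ unknown coefficients, and the pilot supplies only $s$ accurate equations. Thus the pilot cannot tell whether the relation involves the weak signal or a second signal that appears much later.

Fourier features create two complications. They come from complex numbers of modulus one, so an *anchor* input is needed to realize the relation. Their imaginary parts would also supply $s$ more equations, which we blur with *mask* inputs.

**Parameters.** Let $\tau$ be small, let $K$ be large depending on $\tau$, and let $C_0$ be the absolute constant in Lemma A.4. Put
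$$q=\lceil K(H+\ell)\ell\rceil,\qquad N=s+q,\qquad r=\lceil C_0\ell\rceil,\qquad \eta^2=\frac{s}{\tau^2qm}.$$

**Data.** The inputs are the standard basis vectors of $\mathbb R^{N+r+6}$, which we call *sites*.

| Sites | Training copies of each | Label |
|---|---|---|
| $N$ decoys | $\lfloor n/(7N)\rfloor$ | $0$ |
| $r$ masks | $\lfloor n/(7r)\rfloor$ | $0$ |
| signals $1\pm$ and $2\pm$ | $\lfloor n/7\rfloor$ | $\pm1$ |
| anchor $\circ$ | all remaining points | $0$ |
| test point $*$ | none | $1$ |

The decoys, masks and signals are the *main* sites. A frequency $W$ is specified by the numbers $z_a=e^{\mathrm iW_a}$, one for each site $a$.

---

**Construction 1. (One frequency of the kernel $k_{\theta,b}$)**

**Input:** $\theta\in\mathbb R^N$ and $b\in\{1,2\}$. All random choices are independent.

- With probability $q/s$, the draw is *flat*. Set $z_a=1$ at all main sites, and $\omega=0$.
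- Otherwise it is *generic*. Draw $\chi_1,\chi_2$ and the $z_a$ of all decoys and masks uniformly from the unit circle. Set $\eta_1=\eta$. Set $\eta_2=1/2$ with probability $1/(\tau^2m)$, and $\eta_2=0$ otherwise. Let $\omega$ have independent $N(0,1)$ real and imaginary parts, and put
$$z_{v\pm}=\chi_v\Big(\sqrt{1-\eta_v^2}\pm \mathrm i\eta_v\Big),\qquad v=1,2.$$
- In both cases, define
$$\zeta=\sum_{a\text{ decoy}}\theta_az_a+\frac{z_{b+}-z_{b-}}2+\frac\tau r\sum_{a\text{ mask}}z_a+\frac{\omega}{m^2}.$$
- Draw a fair sign $\sigma$. If $|\zeta|>1$, set $z_*=z_\circ=1$. Otherwise, with the convention $0/|0|=1$, set
$$z_\circ=-\frac\zeta2+\sigma\,\mathrm i\,\frac{\zeta}{|\zeta|}\sqrt{1-\frac{|\zeta|^2}4},\qquad z_*=z_\circ+\zeta .$$

**Return:** $W=(\arg z_a)_a$.

---

**Remarks.** Every $z_a$ has modulus one. Define $k_{\theta,b}(x,x')=\mathbf E\cos\langle W,x-x'\rangle$. Its spectral measure is the symmetrized law of $W$. Since $(W,U)$ and $(-W,-U)$ give the same feature, we may generate features directly from Construction 1.

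## 3 THEORY

**Assumptions.** Labels lie in $[-1,1]$, and $m=n/\lambda\ge3$. The input dimension is unrestricted, and inputs may repeat.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $h=\lceil C_\varepsilon(H+\ell)\ell\rceil$, and suppose $h\le s\le n/8$. Then there are a dataset with $n$ training points, two families of kernels $\mathcal K_1,\mathcal K_2$, and a probability distribution on each family, such that:*

*(a) Every kernel in either family satisfies $\psi(k)\le\varepsilon$, $M_s\le3$, and $\mathbf P(|\psi_s-1|\le\varepsilon)\ge1-\varepsilon$.*

*(b) Every kernel in $\mathcal K_1$ satisfies*
$$\mathbf P\big(\psi_j\le\varepsilon\ \text{ for all } s+h\le j\le m\big)\ge1-\varepsilon .$$

*(c) Every kernel in $\mathcal K_2$ satisfies*
$$\mathbf P\big(|\psi_j-1|\le\varepsilon\ \text{ for all } s\le j\le m/C_\varepsilon\big)\ge1-\varepsilon .$$

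*(d) The laws of the pilot under the two distributions are within $\varepsilon$ in total variation.*

**Remarks.** Up to constants depending on $\varepsilon$, the condition $h\le s$ means $\ell^2\lesssim s\lesssim m/\ell^2$. It implies $2s\le m/C_\varepsilon$, so the ranges in (b) and (c) overlap.

Because $\psi(k)$ is nearly zero in both families, the theorem also applies to the excess error. Fix $s_1\in[s+h,m/C_\varepsilon]$, and suppose a rule $\hat\delta$ satisfies
$$\mathbf P\big(|\psi_{s_1}-\psi(k)|\le\hat\delta\big)\ge1-\alpha$$
throughout $\mathcal K_2$. By (a), (c) and (d), there is a kernel in $\mathcal K_1$ on which $\hat\delta\ge1-2\varepsilon$ with probability at least $1-\alpha-2\varepsilon$. On that kernel, the actual excess error is at most $\varepsilon$ with probability at least $1-\varepsilon$. So every extrapolated error bound either loses coverage or overstates the error by an arbitrarily large factor. This holds whether or not the $s_1$ features include the pilot.

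The next result shows that the drop in Theorem 1(b) is about as fast as possible.

**Theorem 2.** *For every kernel and dataset, and all integers $1\le h\le s\le m$,*
$$\mathbf E\,\frac1t\sum_{l\le t}\big(f_{s+h}(x'_l)-f_s(x'_l)\big)^2\ \le\ C\Big(M_s+\frac1m\Big)\frac{h\,\ell^{3/2}}H .$$
*Consequently,* $\mathbf E|\psi_{s+h}-\psi_s|\le C(M_s+1/m)\,(h\ell^{3/2}/H)^{1/2}$.

**Remarks.** No relation between the training and test points is assumed. The proof views the predictions as a function of which features are included. This function is close to a polynomial of degree about $\sqrt{m/s}$. Such a polynomial hardly changes until the fraction of added features reaches about $\sqrt{s/m}$.

**Corollary 1.** *If $s\le\min(m,n/8)$, then*
$$\big\lfloor cH/\ell^{3/2}\big\rfloor\ \le\ h^*(s,n,\lambda)\ \le\ C(H+\ell)\,\ell .$$

*Proof.* For the lower bound, take $\hat\psi=\psi_s$ and apply Theorem 2 with Markov's inequality.

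For the upper bound, let $h$ be as in Theorem 1 with $\varepsilon=0.1$. We may assume $h\le s$. Suppose a rule succeeds at some $h'\in[h,s]$. Then $\mathbf P(\hat\psi\le0.35)$ is at least $0.65$ on $\mathcal K_1$ and at most $0.35$ on $\mathcal K_2$. This contradicts (d). ∎

For example, let $\lambda=1$ and $s=\lceil n^\gamma\rceil$ with $\gamma\in(0,1)$ fixed. The horizon is at most polylogarithmic when $\gamma\le1/3$, and equals $n^{(3\gamma-1)/2+o(1)}$ when $\gamma>1/3$.

## 4 CONCLUSION

For RFF ridge regression with bounded expected test error, a pilot feature matrix supports uniform forecasts only about $s\sqrt{\lambda s/n}$ features ahead. Any guarantee over a longer range must restrict the problems or use more information.

Our kernels are specially designed and our constants are not optimized, so the results do not conflict with the experiments of Yao et al. on standard kernels. Two questions remain open. One is the horizon for a fixed kernel, such as the Gaussian. The other is the horizon for rules that also inspect the frequencies, which Theorem 1 does not cover.

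# Supplementary Material

Appendix A proves Theorem 1, and Appendix B proves Theorem 2. Notation introduced in each appendix is local to it.

## A Proof of Theorem 1

We choose $\tau$ small depending on $\varepsilon$, then $K$ large depending on $\tau$, and finally $C_\varepsilon=\max\{40K,\,2/(\varepsilon\tau^2)\}$. The constants $c,C$ do not depend on these choices. The hypothesis $h\le s$ gives
$$20q\le h\le s,\qquad m\ge 400K^2s,\qquad r+4\le q,\qquad \eta\le1/2 .$$

Until the last step, $\theta$ is random, with independent $N(0,\tau^2/(\ell N))$ coordinates. The abbreviation *w.h.p.* means with probability at least $1-m^{-30}$. We use at most $m^{10}$ such events, so we intersect them freely.

Besides the scalar Chernoff and Hoeffding bounds, we need two standard facts.

- **(F1)** A centered Gaussian vector $Y$ satisfies $\|Y\|^2\le C\ell\,\mathbf E\|Y\|^2$ w.h.p.
- **(F2)** Let $x$ have independent centered entries of variance one, bounded by $\sqrt2$. For fixed $\mathsf A\succeq0$, w.h.p. $x^\top\mathsf Ax\le C\ell\operatorname{tr}\mathsf A$. For a fixed orthogonal projection $\mathsf P$ of rank at least $q$, w.h.p. $\|\mathsf Px\|^2\ge\frac12\operatorname{rank}\mathsf P$. Both follow from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

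A tilde denotes multiplication by $e^{\mathrm iU}$, so the feature at site $a$ is $\sqrt2\operatorname{Re}\tilde z_a$. On a generic draw, the rotated decoy and mask variables and $\tilde\chi_v=e^{\mathrm i\varphi_v}$ are independent and uniform, and are independent of $U$.

Fix $j\in[s/2,m^6]$ and put $\kappa=j/m$. Let $\mathsf z_a\in\mathbb R^j$ be the *row* of feature values at site $a$, and define
$$\mathsf g_v=\tfrac12(\mathsf z_{v+}-\mathsf z_{v-}),\qquad \mathsf e_v=\tfrac12(\mathsf z_{v+}+\mathsf z_{v-}).$$
On generic draws, their entries are $-\sqrt2\eta_v\sin\varphi_v$ and $\sqrt{2(1-\eta_v^2)}\cos\varphi_v$. On flat draws, $\mathsf g_v$ vanishes.

The *basic rows* are the decoy rows, the mask rows, and $\mathsf e_1,\mathsf e_2,\mathsf g_1,\mathsf g_2$. They are independent of $\theta$. Given the other basic rows and the absolute values of the entries of $\mathsf g_v$, the signs of its nonzero entries are independent and fair.

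Let $p_a$ be the fraction of training points at site $a$. It is at least $1/(14N)$ for decoys, $1/(14r)$ for masks, and $1/7$ for the anchor. The signal sites share a value $p\in[1/14,1/7]$. Define
$$\mathsf G=\sum_{a\text{ main}}p_a\mathsf z_a\mathsf z_a^\top,\quad \mathsf R=(\mathsf G+\kappa\mathsf I)^{-1},\quad \beta^0=2p\,\mathsf R(\mathsf g_1+\mathsf g_2),\quad \mu_v=\langle\mathsf g_v,\beta^0\rangle,$$
and write $\|x\|_{\mathsf R}^2=x^\top\mathsf Rx$.

The vector $\beta^0$ minimizes (1.1) with the anchor terms deleted. That objective equals $4p\le1$ at zero. Its minimum is $4p-\beta^{0\top}\mathsf R^{-1}\beta^0$, which is at least $2p(1-\mu_v)^2$. Hence
$$(1-\mu_v)^2\le2,\qquad |\langle x,\beta^0\rangle|\le\|x\|_{\mathsf R},\qquad \|\beta^0\|^2\le1/\kappa\le2m/s.\tag{A.1}$$
By Cauchy–Schwarz, for any coefficients $c_a$ on the main sites,
$$\Big\|\sum_a c_a\mathsf z_a\Big\|_{\mathsf R}^2\le\sum_a c_a^2/p_a.\tag{A.2}$$

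We first show that, on the pilot, a small combination of decoys imitates the first signal. Let $\mathsf X\in\mathbb R^{N\times s}$ hold the decoy features of the first $s$ generic draws. Let $\bar{\mathsf X}$ be obtained by projecting its columns orthogonally to the all-ones vector $\mathbf 1$. Let $\bar{\mathsf g}\in\mathbb R^s$ hold the values $-\sqrt2\eta\sin\varphi_1$ of the same draws.

**Lemma A.1.** *W.h.p., $\operatorname{tr}(\bar{\mathsf X}^\top\bar{\mathsf X})^{-1}\le2s/q$. On this event, the vector $w=\bar{\mathsf X}(\bar{\mathsf X}^\top\bar{\mathsf X})^{-1}\bar{\mathsf g}$ satisfies*
$$\mathbf 1^\top w=0,\qquad \mathbf E\big[\|w\|^2\,\big|\,\mathsf X\big]\le\frac{2\eta^2s}q,\qquad \mathsf g_1=\sum_{a\text{ decoy}}w_a\mathsf z_a\quad\text{if } j\le s.$$

*Proof.* The $i$th diagonal entry of $(\bar{\mathsf X}^\top\bar{\mathsf X})^{-1}$ is the inverse squared distance from column $i$ of $\mathsf X$ to the span of $\mathbf 1$ and the other columns. This span has codimension at least $q$, so (F2) gives the trace bound.

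The moment bound holds because $\bar{\mathsf g}$ is centered, independent of $\mathsf X$, and has covariance $\eta^2\mathsf I$. The last identity follows from $\mathsf X^\top w=\bar{\mathsf g}$ on generic draws, and from $\mathbf 1^\top w=0$ on flat draws. ∎

The next lemma shows that the test prediction follows signal $b$.

**Lemma A.2.** *W.h.p., $|f_j(*)-\mu_b|\le C\tau$.*

*Proof.* By (F1), each of the $j$ draws has $|\sum_a\theta_az_a|\le C\tau$ and $|\omega|\le\sqrt m$. Hence $|\zeta|\le1$ on each draw. Writing $\xi_i=\sqrt2\operatorname{Re}\tilde\zeta_i$, we obtain
$$\mathsf z_*=\mathsf z_\circ+\xi,\qquad \mathsf z_\circ=-\xi/2+(\sigma_i\nu_i)_{i\le j},\tag{A.3}$$
where $|\nu_i|\le\sqrt2$ and $\nu$ does not involve the signs $\sigma_i$.

Restore the anchor with the Sherman–Morrison formula. The full solution is
$$\beta=\beta^0-\frac{\langle\mathsf z_\circ,\beta^0\rangle}{\Lambda}\mathsf R\mathsf z_\circ,\qquad \Lambda=p_\circ^{-1}+\|\mathsf z_\circ\|_{\mathsf R}^2 .$$
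Therefore
$$f_j(*)=\langle\xi,\beta^0\rangle+\frac{\langle\mathsf z_\circ,\beta^0\rangle\,\big(p_\circ^{-1}-\xi^\top\mathsf R\mathsf z_\circ\big)}\Lambda.\tag{A.4}$$

*The main term.* Write $\xi=\xi_\theta+\mathsf g_b+\xi'$, where $\xi_\theta=\sum_a\theta_a\mathsf z_a$ and $\xi'$ collects the mask and noise terms. By (A.2), the mask term has squared $\mathsf R$-norm at most $14\tau^2$. The noise term has squared $\mathsf R$-norm at most $2jm^{-3}/\kappa=2m^{-2}$.

Given the basic rows, $\langle\xi_\theta,\beta^0\rangle$ is centered Gaussian with variance at most $(14\tau^2/\ell)\,\beta^{0\top}\mathsf G\beta^0\le14\tau^2/\ell$. So (F1) and (A.1) give
$$|\langle\xi,\beta^0\rangle-\mu_b|\le C\tau.\tag{A.5}$$

*The denominator.* Let $I$ be the set of flat draws with $\sigma=1$. W.h.p., $|I|\ge jq/(4s)$ and $|\sum_{i\in I}e^{2\mathrm iU_i}|\le|I|/2$.

On $I$, every main row equals $u=(\sqrt2\cos U_i)$. There also $\mathsf z_\circ=\alpha u+\alpha'u'$, where $u'=(\sqrt2\sin U_i)$ and $\alpha'^2\ge3/4$. The Gram matrix of $u,u'$ has smallest eigenvalue $|I|-|\sum_Ie^{2\mathrm iU_i}|$. Vectors supported on $I$ and orthogonal to $u$ lie in $\ker\mathsf G$. Thus
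$$\Lambda\ge\frac1\kappa\cdot\frac34\cdot\frac{|I|}2\ge\frac{c\,qm}s.\tag{A.6}$$

*The numerator.* Let $n_1$ be the number of generic draws, and put $s'=\min(n_1,s)$. Since all flat draws are parallel on the main sites,
$$\operatorname{rank}\mathsf G\le\min(n_1+1,\,N+r+4)\le s'+2q .$$
A principal submatrix of $\mathsf G$ of order $s'$ dominates the leading block of $\bar{\mathsf X}^\top\bar{\mathsf X}/(14N)$. By interlacing and Lemma A.1, the reciprocals of the $s'$ largest eigenvalues of $\mathsf G$ sum to at most $28Ns/q$. Each remaining nonzero eigenvalue contributes at most $1/\kappa$ to $\operatorname{tr}(\mathsf G\mathsf R^2)$. Since $q\ge H$,
$$\operatorname{tr}(\mathsf G\mathsf R^2)\le 28Ns/q+2q/\kappa\le Cqm/s .$$

Given the basic rows, $\mathsf R\xi_\theta$ is centered Gaussian with mean squared norm at most $(14\tau^2/\ell)\operatorname{tr}(\mathsf G\mathsf R^2)$. Moreover, $\|\mathsf g_b+\xi'\|_{\mathsf R}\le C$, and $\|\theta\|\le C\tau$ w.h.p. By (F1) and (A.2),
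$$\|\mathsf R\xi\|\le C\sqrt{qm/s},\qquad \|\xi\|_{\mathsf R}^2\le Cs .$$
Now apply Hoeffding's inequality to the signs in (A.3), using (A.1) and (A.5). This gives
$$|\langle\mathsf z_\circ,\beta^0\rangle|\le C\sqrt{\ell m/s},\qquad |p_\circ^{-1}-\xi^\top\mathsf R\mathsf z_\circ|\le C\big(s+\sqrt{\ell qm/s}\big).$$
Together with (A.6), these bound the last term of (A.4) by $C(H\sqrt\ell/q+\ell/\sqrt q)$. This is at most $\tau$ for large $K$. ∎

We now determine when each signal is learned.

**Lemma A.3.** *W.h.p., the following hold.*

*(i) If $j\le s$, then $|\mu_1|\le\tau$.*

*(ii) If $j\ge s+20q$, then $|1-\mu_1|\le C\tau$.*

*(iii) If $j=\lfloor m^6\rfloor$, then $|1-\mu_2|\le C\tau$.*

*Proof.* For (i), Lemma A.1 and (F2) give $\|w\|^2\le C\ell\eta^2s/q$. By (A.1) and (A.2),
$$\mu_1^2\le\|\mathsf g_1\|_{\mathsf R}^2\le14N\|w\|^2\le \frac{C\ell H^2}{\tau^2q^2}\le\tau^2 .$$

For the other parts, let $x$ be the component of $\mathsf g_v$ orthogonal to all other basic rows. Pairing $x$ with the equation $(\mathsf G+\kappa\mathsf I)\beta^0=2p(\mathsf g_1+\mathsf g_2)$ yields
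$$2p\|x\|^2(1-\mu_v)=\kappa\langle x,\beta^0\rangle .$$
By (A.1), $|1-\mu_v|\le7\sqrt\kappa/\|x\|$. So it suffices to show $\|x\|^2\ge c\kappa/\tau^2$.

For (ii), w.h.p. at most $2jq/s$ draws are flat. Let $\mathsf P$ project onto the vectors supported on generic draws and orthogonal to all basic rows except $\mathsf e_1,\mathsf g_1$. Since $j\ge s+20q$ and $q\le s/20$,
$$\operatorname{rank}\mathsf P\ge j-2jq/s-s-2q\ge jq/s .$$
By (F2), $\|\mathsf P\mathsf g_1\|^2\ge\eta^2jq/(2s)$. By Hoeffding's inequality for the signs of $\mathsf g_1$, removing its component along $\mathsf P\mathsf e_1$ loses at most $C\eta^2\ell$. Hence $\|x\|^2\ge\eta^2jq/(4s)=\kappa/(4\tau^2)$.

For (iii), $\|\mathsf g_2\|^2$ is a sum of independent terms in $[0,1]$ with total mean $(1-q/s)\kappa/(4\tau^2)$. It is therefore at least $\kappa/(8\tau^2)$ w.h.p. The other basic rows span at most $m$ dimensions. Applying Hoeffding's inequality along an orthonormal basis, the projection of $\mathsf g_2$ onto their span has squared norm at most $C\ell m$. This is negligible because $\kappa\ge m^5/2$. ∎

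It remains to compare the pilots. The masks enter through the following bound.

**Lemma A.4.** *Let $\vartheta_1,\dots,\vartheta_r$ be uniform angles, $\epsilon_a$ fair signs and $\gamma$ a standard normal variable, all independent. Let $\phi$ be the conditional density, given the angles, of*
$$V=\frac\tau r\sum_{a\le r}\epsilon_a|\sin\vartheta_a|+m^{-2}\gamma,$$
*and let $\mathcal I=\int(\phi')^2/\phi$. If the absolute constant $C_0$ is large enough, then $\mathbf E\,\mathcal I\le C\ell^{3/2}/\tau^3$.*

*Proof.* The function $x\mapsto\mathbf E\cos^2(x\sin\vartheta)$ equals $1-x^2/2+\mathcal O(x^4)$ near zero, is less than one elsewhere, and tends to $1/2$ at infinity. Hence $\mathbf E|\cos(x\sin\vartheta)|\le e^{-c\min(x^2,1)}$. Fourier inversion gives
$$\mathbf E\|\phi''\|_\infty\le\int y^2e^{-c\tau^2y^2/r}\,dy+e^{-cr}\int y^2e^{-y^2/(2m^4)}\,dy\le C\Big(\frac{r^{3/2}}{\tau^3}+e^{-cr}m^6\Big).$$
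Take $C_0=6/c$.

Since $\phi\ge0$, Taylor's formula gives $(\phi')^2\le2\phi\|\phi''\|_\infty$ (Glaeser, 1963). So the interval $[-1,1]$ contributes at most $4\|\phi''\|_\infty$ to $\mathcal I$.

For the tails, $\phi$ is a mixture of normal densities with standard deviation $m^{-2}$ and centers in $[-1/2,1/2]$. By Cauchy–Schwarz, $(\phi')^2/\phi$ is at most the corresponding mixture of the same expression for the components. The tails thus contribute at most $m^4\,\mathbf E[\gamma^2 1\{|\gamma|>m^2/2\}]\le4\,\mathbf E\gamma^4=12$. ∎

**Lemma A.5.** *The laws of the pilot for $b=1$ and $b=2$, averaged over $\theta$, are within $\tau$ in total variation.*

*Proof.* Let $\mathcal F$ record the following variables for all draws:

- the type of the draw, and $U,\sigma,\eta_2,\varphi_1,\varphi_2$;
- the rotated decoy variables;
- the real parts of $\tilde\omega$ and of the rotated mask variables.

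Their joint law does not depend on $(\theta,b)$. The pilot is a fixed function of $\mathcal F$ and $\tilde\zeta_1,\dots,\tilde\zeta_s$.

Given $\mathcal F$ and $\theta$, the only remaining randomness in $\tilde\zeta_i$ is an additive term $\mathrm iV_i$ on generic draws. The $V_i$ are conditionally independent and have the form in Lemma A.4. Call their Fisher informations $\mathcal I_i$.

Let $\mathcal A\in\mathcal F$ be the event that the trace bound of Lemma A.1 holds and that $\eta_2=0$ throughout the pilot. Then $\mathbf P(\mathcal A^c)\le m^{-20}+s/(\tau^2m)$.

On $\mathcal A$, compare the parameters $(\theta,1)$ and $(\theta+w,2)$. By Lemma A.1, they give the same $\tilde\zeta_i$ on flat draws and the same $\operatorname{Re}\tilde\zeta_i$ on generic draws. On generic draws, the imaginary parts differ by
$$\Delta_i=\eta\cos\varphi_{1,i}-\sum_aw_a\operatorname{Im}\tilde z_{a,i}.$$

Shifting a density $\phi$ by $\Delta$ changes $\sqrt\phi$ by at most $|\Delta|\sqrt{\mathcal I}/2$ in $L^2$, and squared Hellinger distance is subadditive over products. Also, shifting the Gaussian law of $\theta$ by $w$ costs at most $\|w\|\sqrt{\ell N}/\tau$ in total variation. So, given $\mathcal F$, the two laws are at distance at most
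$$\frac{\|w\|\sqrt{\ell N}}\tau+\Big(\sum_i\mathcal I_i\Delta_i^2\Big)^{1/2},$$
where we may extend the sum to the first $s$ generic draws.

The $\mathcal I_i$ depend only on the masks, so they are independent of $\mathsf X$, $w$ and the $\Delta_i$. Given $\mathsf X$ and the angles $\varphi_{1,i}$, the numbers $\operatorname{Im}\tilde z_{a,i}$ have independent fair signs. The conditional mean of $\Delta_i^2$ is therefore at most $\eta^2+\|w\|^2$.

Now use Lemmas A.1 and A.4, together with $\eta^2s^2/q=H^2/(\tau q)^2$. The unconditional distance is at most
$$m^{-20}+\frac s{\tau^2m}+\frac{C\ell^{3/4}H}{\tau^{5/2}q},$$
which is at most $\tau$ for large $K$. ∎

**Concluding the proof of Theorem 1.** For each $b$, the conclusions of Lemmas A.2 and A.3 hold for all $j\in[s/2,m^6]$ simultaneously, except with probability $m^{-20}$. Let $\Theta_b$ be the set of $\theta$ whose conditional failure probability is at most $m^{-10}$. By Markov's inequality, $\mathbf P(\theta\notin\Theta_b)\le m^{-10}$.

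Put $\mathcal K_b=\{k_{\theta,b}:\theta\in\Theta_b\}$, with the Gaussian law conditioned on $\Theta_b$. Part (d) follows from Lemma A.5. For the remaining parts, fix $\theta\in\Theta_b$ and recall that $\psi_j=(1-f_j(*))^2$.

For $b=1$, Lemmas A.2 and A.3(i)–(ii) give (b) and the claim about $\psi_s$.

For $b=2$, except with probability $1/(\tau^2C_\varepsilon)\le\varepsilon/2$, none of the first $m/C_\varepsilon$ draws has $\eta_2\neq0$. In that case $\mathsf g_2=0$ and $\mu_2=0$ for all $j\le m/C_\varepsilon$. Lemma A.2 then gives (c) and the claim about $\psi_s$.

Next, (1.1) always gives $\|\beta\|^2\le m/j$, so $|f_j(*)|\le\sqrt{2m}$ and $\psi_j\le6m$. By (A.1) and Lemma A.2,
$$M_s\le(\sqrt2+C\tau)^2+6m\cdot m^{-10}\le3 .$$

Finally, take $j=\lfloor m^6\rfloor$. Each approximate kernel value has variance at most $4/j$, and $\|(\mathsf K/n+\mathsf I/m)^{-1}\|\le m$, as for its approximation. The resolvent identity gives
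$$\mathbf E|f_j(*)-f_k(*)|\le2(m+m^2)/\sqrt j\le5/m .$$
For either $b$, Lemmas A.2 and A.3 give $|f_j(*)-1|\le C\tau$ with probability greater than $1/2$. Hence $|f_k(*)-1|\le C\tau+10/m$, and so $\psi(k)\le\varepsilon$. ∎

## B Proof of Theorem 2

We begin with a Bernstein inequality for polynomials that are controlled only at integers.

**Lemma B.1.** *Let $D,h,N$ be positive integers with $20Dh\le N$. Let $p$ be a real polynomial of degree at most $D$ with $|p(x)|\le e^{Dx^2/N^2}$ at all integers $|x|\le N$. Then $|p(h)-p(0)|\le41Dh/N$.*

*Proof.* Write $\operatorname{sinc}y=\sin y/y$, and put $g(x)=p(x)\operatorname{sinc}(x/N)^{20D}$. Since $0<\operatorname{sinc}y\le e^{-y^2/6}$ for $|y|\le1$, we have $|g|\le1$ at the integers in $[-N,N]$.

For $|y|\ge1$, the extremal growth property of Chebyshev polynomials gives
$$|p(Ny)|\le(4|y|)^D\max_{[-N/2,N/2]}|p| .$$
Also, $4|y|\,|\operatorname{sinc}y|^{20}\le4(0.85)^{19}<\operatorname{sinc}(1/2)^{20}$. Thus $\mu=\sup_{\mathbb R}|g|$ is attained in $[-N,N]$.

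An entire function of exponential type $\sigma$ that is bounded by $\mu$ on $\mathbb R$ has derivative bounded by $\sigma\mu$ there (Bernstein's inequality; Boas, 1954, Chapter 11). Here $\sigma=20D/N\le1$. Comparing a maximizer with the nearest integer gives $\mu\le1+\mu/2$. So $\mu\le2$ and $|g(h)-g(0)|\le40Dh/N$.

Lastly, $g(0)=p(0)$, and $|p(h)-g(h)|\le2\cdot20Dh^2/(6N^2)\le Dh/N$. ∎

Let $S_j$ be the set of the first $j$ elements in a uniformly random ordering of $\{1,\dots,2s\}$. We identify sets with their indicator vectors.

**Lemma B.2.** *Let $G$ be a polynomial of degree at most $D\ge1$ on $\{0,1\}^{2s}$, with coefficients in a real Hilbert space. If $\mathbf E\|G(S_j)\|^2\le M$ for all $s/2\le j\le2s$, then for $1\le h\le s$,*
$$\mathbf E\|G(S_{s+h})-G(S_s)\|^2\le CMDh/s .$$

*Proof.* The left side is at most $4M$, so we may assume $Dh\le s/100$. Put $N=\lfloor s/2\rfloor$.

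Let $\mathcal V_j$ be the space of functions on $j$-element sets, with counting measure. Define $\mathcal U:\mathcal V_j\to\mathcal V_{j+1}$ by $(\mathcal U\phi)(T)=\sum_{i\in T}\phi(T\setminus\{i\})$. Counting shows that $\mathcal U^*\mathcal U-\mathcal U\mathcal U^*=(2s-2j)\,\mathrm{id}$ on $\mathcal V_j$.

Let $\mathcal H_d=\mathcal V_d\cap\ker\mathcal U^*$. For $\phi\in\mathcal H_d$, induction gives
$$\mathcal U^*\mathcal U^a\phi=a(2s-2d-a+1)\,\mathcal U^{a-1}\phi,\qquad \Big\|\frac{\mathcal U^a\phi}{a!}\Big\|^2=\binom{2s-2d}a\|\phi\|^2 .$$
It follows that the spaces $\mathcal U^{j-d}\mathcal H_d$ are mutually orthogonal. They span $\mathcal V_j$, because $\mathcal V_j=\mathcal H_j\oplus\mathcal U\mathcal V_{j-1}$.

Let $c_e\in\mathcal V_e$ hold the degree-$e$ multilinear coefficients of $G$. For $j\ge D$, the restriction of $G$ to $j$-element sets is $G_j=\sum_{e\le D}\mathcal U^{j-e}c_e/(j-e)!$. Write $c_e=\sum_{d\le e}\mathcal U^{e-d}c_{e,d}$ with $c_{e,d}\in\mathcal H_d$. Then
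$$G_j=\sum_{d\le D}\frac{\mathcal U^{j-d}}{(j-d)!}\phi_d(j),\qquad \phi_d(j)=\sum_{e=d}^D(j-d)_{e-d}\,c_{e,d},$$
and each $\phi_d$ is a polynomial in $j$ of degree at most $D$. For $s-N\le i\le j\le s+N$, orthogonality yields
$$\mathbf E\langle G(S_i),G(S_j)\rangle=\frac{\langle\mathcal U^{j-i}G_i,G_j\rangle}{(j-i)!\binom ji\binom{2s}j}=\sum_{d\le D}\frac{(i)_d(2s-j)_d}{(2s)_{2d}}\langle\phi_d(i),\phi_d(j)\rangle.\tag{B.1}$$

Put $p_d(x)=(s)_d\,\phi_d(s+x)/\sqrt{(2s)_{2d}}$, and let $p=(p_d)_{d\le D}$. Taking $i=j=s+x$ in (B.1), for an integer $|x|\le N$, gives
$$\sum_d\omega_d(x)\|p_d(x)\|^2\le M,\qquad \omega_d(x)=\prod_{0\le a<d}\Big(1-\frac{x^2}{(s-a)^2}\Big)\in\big[e^{-Dx^2/N^2},1\big].$$
Hence $\|p(x)\|\le\sqrt M e^{Dx^2/N^2}$. Applying Lemma B.1 to inner products of $p$ with unit vectors, we get
$$\|p(h)-p(0)\|\le41\sqrt M\,Dh/N .$$

Now let $\alpha_d=(s-h)_d/(s)_d$, which lies in $[1-2Dh/s,1]$. Using (B.1) once more,
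$$\begin{aligned}\mathbf E\|G(S_{s+h})-G(S_s)\|^2&=\sum_d\Big(\|p_d(0)\|^2+\omega_d(h)\|p_d(h)\|^2-2\alpha_d\langle p_d(0),p_d(h)\rangle\Big)\\&\le\|p(h)-p(0)\|^2+\frac{4Dh}s\|p(0)\|\,\|p(h)\|\ \le\ \frac{CMDh}s. \qquad∎\end{aligned}$$

We next approximate the test residuals by a polynomial. Define
$$\mathsf a_i=\frac{(Z_i(x_l))_{l\le n}}{\sqrt n},\quad \mathsf b_i=\frac{(Z_i(x'_l))_{l\le t}}{\sqrt t},\quad u=\frac{\mathsf y}{\sqrt n},\quad v=\frac{\mathsf y'}{\sqrt t}.$$
Then $\|\mathsf a_i\|^2,\|\mathsf b_i\|^2\le2$ and $\|u\|\le1$. For nonempty $S\subseteq\{1,\dots,2s\}$, put
$$\mathsf A_S=\sum_{i\in S}\Big(\mathsf a_i\mathsf a_i^\top+\frac{\mathsf I}m\Big),\qquad \mathsf B_S=\sum_{i\in S}\mathsf b_i\mathsf a_i^\top,\qquad F(S)=v-\mathsf B_S\mathsf A_S^{-1}u .$$
By (1.1), $F(S)$ is the normalized test residual of the fit using the features in $S$. A singular value decomposition shows that $\|\mathsf B_S\mathsf A_S^{-1}\|\le\sqrt m$.

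**Lemma B.3.** *Given the features, there is a polynomial $G$ of degree at most a nonrandom $D\le C\ell^{3/2}\sqrt{m/s}$ such that, averaging over the ordering,*
$$\mathbf E\|G(S_j)-F(S_j)\|^2\le m^{-2}\qquad\text{for } s/2\le j\le2s .$$

*Proof.* Let $L=2000\ell$ and $\mathsf T=\sum_{i\le2s}\mathsf a_i\mathsf a_i^\top+L\mathsf I$. The matrix $\mathsf X_S=\mathsf T^{-1/2}\mathsf A_S\mathsf T^{-1/2}$ is linear in the indicator of $S$, and its spectrum lies in $(0,1]$. We claim that, except with probability $m^{-10}$,
$$\sum_{i\in S_j}\mathsf a_i\mathsf a_i^\top+L\mathsf I\ \succeq\ \mathsf T/16.\tag{B.2}$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent positive semidefinite matrices of order $d$ and norm at most $\rho$, let $\mu$ be the smallest eigenvalue of their expected sum. Then the sum has an eigenvalue at most $\mu/2$ with probability at most $de^{-\mu/(8\rho)}$.

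First select each index independently with probability $1/8$. Conjugate by $\mathsf T^{-1/2}$, restrict to the span of the $\mathsf a_i$, and split $L\mathsf T^{-1}$ into $\lceil L\rceil$ equal pieces. Then $d\le2s$, $\rho=2/L$ and $\mu\ge1/8$. So (B.2) fails for this set with probability at most $2se^{-L/128}$.

The selected set has at most $j$ elements with probability at least $1/2$, and enlarging a set preserves (B.2). The failure probability for $S_j$ is therefore at most $4se^{-L/128}\le m^{-10}$, as claimed.

Since $j/m\ge s/(2m)$, inequality (B.2) implies $\mathsf X_{S_j}\succeq\nu\mathsf I$, where $\nu=s/(32mL)$. Let $D=\lceil3\ell/\sqrt\nu\rceil$, let $T_D$ be the Chebyshev polynomial of degree $D$, and define
$$R(x)=T_D\Big(\frac{1+\nu-2x}{1-\nu}\Big)\Big/T_D\Big(\frac{1+\nu}{1-\nu}\Big).$$
Then $R(0)=1$, $|R|\le1$ on $[0,1]$, and $|R|\le2e^{-2D\sqrt\nu}\le2m^{-6}$ on $[\nu,1]$. With $Q(x)=(1-R(x))/x$, set
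$$G(S)=v-\mathsf B_S\mathsf T^{-1/2}Q(\mathsf X_S)\mathsf T^{-1/2}u .$$
This has degree at most $D$, and
$$G(S)-F(S)=\mathsf B_S\mathsf A_S^{-1}\mathsf T^{1/2}R(\mathsf X_S)\mathsf T^{-1/2}u .$$
The condition number of $\mathsf T$ is at most $1+4s/L\le m$, so this difference has norm at most $m\|R(\mathsf X_S)\|$. Its mean square is at most $m^2(4m^{-12}+m^{-10})\le m^{-2}$. ∎

**Concluding the proof of Theorem 2.** Take the random ordering independent of the features. By exchangeability, $(F(S_j))_{j\le2s}$ has the same law as the sequence of normalized test residuals of $f_1,\dots,f_{2s}$.

Regard the coefficients of $G$ as elements of the Hilbert space of square-integrable $\mathbb R^t$-valued functions of the features. By Lemma B.3, the hypothesis of Lemma B.2 holds with $M=2M_s+2m^{-2}$. Therefore
$$\mathbf E\|F(S_{s+h})-F(S_s)\|^2\le C(M_s+m^{-2})\frac{Dh}s+\frac6{m^2}.$$
Since $1/m\le Dh/s\le Ch\ell^{3/2}/H$, this proves the first assertion. The second follows from Cauchy–Schwarz and the inequality $\big|\|x\|^2-\|y\|^2\big|\le\|x-y\|(\|x\|+\|y\|)$. ∎
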